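\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\Lap}{Lap}

\begin{document}

\title{\bf A Short Proof of Exact FDR Control\\ for Private Knockoff Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The differentially private knockoff procedure of \citet{cai2025} controls the
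false discovery rate (FDR) in finite samples, for every privacy level and
peeling size. Existing proofs of knockoff guarantees pass through an auxiliary
ratio of null counts, which they bound by optional stopping, by a counting
argument, or by comparing leave-one-out thresholds. We give a proof that needs
none of these steps. Reversing the sign of one selected statistic moves the
``$+1$'' of the knockoff rule from the numerator to the denominator. As a
result, the FDR equals the mean of a ratio that is at most the target level by
definition. The argument is self-contained, proves the theorem in its full
generality, and also covers the sample-splitting versions of the procedure.
\end{abstract}

\section{Introduction}

Many scientific studies measure a response $Y$ together with a long list of
covariates $X=(X_1,\dots,X_p)^T$ and ask which covariates matter. Let
$\mathcal S_0\subset\{1,\dots,p\}$ be the relevant set, so that the conditional
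law of $Y$ given $X$ depends only on $X_{\mathcal S_0}$, and let
$\Hn=\mathcal S_0^c$ be the set of null features. The reliability of a selected
set $S$ is measured by its false discovery proportion (FDP) and false discovery
rate,
\[
 \FDP(S):=\frac{|S\cap\Hn|}{1\vee|S|},\qquad \FDR(S):=\E[\FDP(S)].
\]
The knockoff filter \citep{barber2015} controls the FDR in finite samples, and
its model-X version \citep{candes2018} does so with no model for $Y$ given $X$.

When the records are sensitive, the selection should also be differentially
private \citep{dwork2006}. \citet{dwork2021} gave a private
Benjamini--Hochberg procedure, \citet{pournaderi2021} privatized the
fixed-design knockoff filter, and \citet{xia2023} used mirror peeling to obtain
exact FDR control from private $p$-values. \citet{cai2025} combined mirror
peeling with model-X knockoffs. The result we regard as their main theorem,
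Theorem~2 of that paper, says that this private procedure keeps the FDR at or
below the target level for all values of its parameters.

Their proof conditions on the magnitudes of the statistics and on the peeling
noise, and then imports the backward supermartingale and the binomial
calculation of \citet{barber2015}. Two other arguments could be substituted at
that point: a counting argument from the target--decoy literature
\citep{he2015}, and the leave-one-out argument of \citet{barber2020}, which is
the simplest we know of. \citet{deng2026} compare the three approaches, and
\citet{hemerik2026} and \citet{zhang2026} contain recent uses of the first and
the last. All three bound the FDP by a multiple of an auxiliary ratio, and their
main work is to show that this ratio has mean at most one.

In this paper, we compute the FDR directly. The knockoff threshold is the
smallest cutoff at which $(1+N)/P\le q$, where $P$ and $N$ count the positive
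and negative statistics beyond the cutoff and $q$ is the target level. We
introduce a \emph{dual threshold}, the smallest cutoff at which
$N/(1+P)\le q$. One sign change turns the first rule into the second. The FDR is
therefore the expected value of the null part of $N/(1+P)$ at the dual
threshold, and nothing remains to be estimated. The idea of changing one null
sign at a time is due to \citet{barber2020}. Our contribution is the dual
threshold and the resulting identity, which we have not seen elsewhere.

Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:main} states
the main theorem and compares its proof with the earlier ones.
Section~\ref{sec:high} treats sample splitting, and Section~\ref{sec:disc}
closes with some remarks. Complete proofs are in the Supplement. The proof of the
main theorem consists of Sections~\ref{pf:fdr} and~\ref{pf:flip}.

\subsection{Notation}

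We write $[p]=\{1,\dots,p\}$, $a\vee b=\max\{a,b\}$ and
$\min\emptyset=\infty$. The standard normal distribution function is $\Phi$, and
$\Lap(\lambda)$ is the centered Laplace law with scale $\lambda$. For
$v\in\R^p$, the vector $\sigma_jv$ is obtained from $v$ by replacing $v_j$ with
$-v_j$. For $t\in(0,\infty]$, put
\[
 P_t(v):=|\{k:v_k\ge t\}|,\qquad N_t(v):=|\{k:v_k\le -t\}|,
\]
and let $\mathcal A(v):=\{|v_k|:v_k\neq0\}$ be the set of nonzero magnitudes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

Two datasets are neighbors if they differ in one row. The sensitivity of a real
statistic is the supremum of its absolute change between neighbors.

\begin{definition}[Gaussian DP, \citealp{dong2022}]
A randomized mechanism is $\mu$-GDP if, for any two neighbors, every test
between the two output laws with type I error $\alpha$ has type II error at
least $G_\mu(\alpha):=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.
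\end{definition}

The following facts from \citet{dong2022} are used only for privacy, and play no
role in FDR control. The function $G_\mu$ is convex. Adding
$N(0,\Delta^2/\nu^2)$ noise to a statistic of sensitivity at most $\Delta$ is
$\nu$-GDP. An adaptive composition of $k$ mechanisms, each $\nu$-GDP, is
$\sqrt k\,\nu$-GDP. Post-processing preserves GDP.

\subsection{Model-X Knockoff Framework}

A knockoff copy $\wt X$ of $X$ is conditionally independent of $Y$ given $X$,
and swapping $X_j$ with $\wt X_j$ preserves the law of $(X,\wt X)$ for every
$j$. The augmented data $(\mathbf X,\wt{\mathbf X},\mathbf y)$ consist of $n$
independent copies of $(X,\wt X,Y)$. A vector $W\in\R^p$ of knockoff statistics
is a function of these data such that swapping the $j$th columns of $\mathbf X$
and $\wt{\mathbf X}$ turns $W$ into $\sigma_jW$.

Fix $q\in(0,1)$. Applied to a vector $v\in\R^p$, the knockoff filter selects
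$S(v):=\{j:v_j\ge T(v)\}$, where
\begin{equation}\label{eq:T}
 T(v):=\min\{t\in\mathcal A(v):\ 1+N_t(v)\le q\,P_t(v)\}.
\end{equation}
The inequality in \eqref{eq:T} is equivalent to the customary
$(1+N_t)/(1\vee P_t)\le q$, since both fail when $P_t=0$.

As in \citet{cai2025}, row $i$ of $\wt{\mathbf X}$ is a function of row $i$ of
$\mathbf X$ and an exogenous random input $R_i$. Sensitivity and privacy refer
to fixed values of the $R_i$. The FDR averages over the data, the $R_i$ and the
privacy noise.

\section{Differentially Private Knockoff Inference}\label{sec:main}

Algorithm~\ref{alg:peel} is Algorithm~1 of \citet{cai2025}, with one change of
notation: we record a zero for each feature that is not peeled. Zeros affect
none of $P_t$, $N_t$ and $\mathcal A$, and the $m$ noisy statistics are almost
surely nonzero. The output is thus almost surely the same as theirs.

\begin{algorithm}[ht]
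\caption{Private Knockoff Selection by Mirror Peeling \citep{cai2025}}
\label{alg:peel}
\begin{algorithmic}[1]
\Require Knockoff statistics $W_1,\dots,W_p$ of sensitivity at most $\Delta_n$;
parameters $\mu$, $m$, $q$.
\State Set $\nu=\mu/\sqrt{2m}$,
$\varepsilon=\log\{\Phi(\nu/2)/\Phi(-\nu/2)\}$ and $V=0\in\R^p$.
\State Independently of each other and of $W$, draw
$Z_{k,r}\sim\Lap(2\Delta_n/\varepsilon)$ and
$\wt Z_r\sim N(0,\Delta_n^2/\nu^2)$ for $k\in[p]$ and $r\in[m]$.
\For{$r=1,\dots,m$}
\State Let $i_r$ maximize $|W_k|+Z_{k,r}$ over
$k\in[p]\setminus\{i_1,\dots,i_{r-1}\}$.
\State Set $V_{i_r}=W_{i_r}+\wt Z_r$.
\EndFor
\Ensure $\wt S:=S(V)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{cai2025}, Theorem 1]\label{thm:dp}
The output of Algorithm~\ref{alg:peel} satisfies $\mu$-GDP.
\end{theorem}

This is a standard composition argument. We recall it in Section~\ref{pf:dp} so
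that both guarantees of the algorithm can be checked here, and we claim nothing
new for it.

\subsection{Exact Finite-Sample FDR Control}

Define the dual threshold
\begin{equation}\label{eq:dual}
 T'(v):=\min\{t\in\mathcal A(v):\ N_t(v)\le q\,(1+P_t(v))\}.
\end{equation}
We abbreviate $P_{T(v)}(v)$ to $P_T(v)$, and similarly for the other counts. The
inequality in the next statement is Theorem~2 of \citet{cai2025}. The equality
is what we add.

\begin{theorem}\label{thm:fdr}
Let $n\ge1$, $m\in[p]$, $\Delta_n>0$ and $\mu>0$ be arbitrary. Then
Algorithm~\ref{alg:peel} satisfies
\begin{equation}\label{eq:main}
 \FDR(\wt S)=\E\left[\frac{|\{j\in\Hn:V_j\le -T'(V)\}|}{1+P_{T'}(V)}\right]\le q .
\end{equation}
\end{theorem}

By \eqref{eq:dual}, the ratio in \eqref{eq:main} is at most $q$ for every
realization. The equality has two ingredients. The first is that
$\sigma_jV\eqd V$ for each null $j$, because peeling ignores signs and the
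Gaussian noise is symmetric. The same two properties are used by
\citet{cai2025}, and \citet{pournaderi2021} use a similar invariance of the
noise. The second ingredient is deterministic.

\begin{lemma}\label{lem:flip}
Let $v\in\R^p$, $j\in[p]$ and $u=\sigma_jv$. Then $v_j\ge T(v)$ if and only if
$u_j\le -T'(u)$. In that case,
\[
 P_T(v)=1+P_{T'}(u)\qquad\text{and}\qquad 1+N_T(v)=N_{T'}(u).
\]
\end{lemma}

The reason is that, at any cutoff $0<t\le v_j$, the sign change moves one unit
from $P_t$ to $N_t$, which turns the inequality in \eqref{eq:T} into the one in
\eqref{eq:dual}. Theorem~\ref{thm:fdr} and Lemma~\ref{lem:flip} are proved in
Sections~\ref{pf:fdr} and~\ref{pf:flip}.

\begin{example}
Let $p=m=2$ and $q=1/2$, with both features null. The sign patterns $++$, $+-$,
$-+$, $--$ of $V$ are equally likely. On these patterns the FDP takes the values
$1,0,0,0$, and the ratio in \eqref{eq:main} takes the values $0,1/2,1/2,0$. Each
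of the two false discoveries at $++$ carries its weight $1/2$ to a neighboring
pattern. The mean is still $1/4$, but no value now exceeds $q$.
\end{example}

\subsection{Comparison with Earlier Proofs}

Every approach needs the sign symmetry of $V$. Given that symmetry, the earlier
proofs show that $\FDP\le qQ$ and then that $\E Q\le1$, where
\[
 Q:=\frac{\sum_{j\in\Hn}\ind(V_j\ge T)}{1+\sum_{k\in\Hn}\ind(V_k\le -T)}.
\]
The martingale proof conditions and sorts so that the null signs become a
sequence of independent coin flips. It then constructs a backward filtration,
verifies the supermartingale and stopping time properties, applies optional
stopping, and evaluates a binomial sum. The counting proof starts from the same
sequence. It identifies $Q$ with a conditional mean of the number of false
discoveries that precede the first negative null sign.

The leave-one-out proof of \citet{barber2020} is the closest to ours. It has
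four steps.
\begin{enumerate}
\item[i)] Reduce the FDR to $\E Q$.
\item[ii)] For each $j$, let $T_j$ be the threshold computed with $|V_j|$ in
place of $V_j$, and reverse the sign of $V_j$ to obtain
\[
 \E Q=\sum_{j\in\Hn}\E\left[\frac{\ind(V_j\le -T_j)}
 {1+\sum_{k\in\Hn\setminus\{j\}}\ind(V_k\le -T_j)}\right].
\]
\item[iii)] Prove that $T_j=T_k$ whenever $V_j$ and $V_k$ are both at most
$-\min\{T_j,T_k\}$.
\item[iv)] Use this to replace $T_j$ by $T_k$ inside the denominators, so that
the nonzero terms have a common denominator and sum to at most one.
\end{enumerate}
We keep the sign change in ii), but apply it to the FDP itself.
Lemma~\ref{lem:flip} replaces the pairwise comparison in iii). It concerns a
single index, and it holds because two inequalities are identical. Steps i)
and iv), the ratio $Q$ and the family $\{T_j\}$ disappear. In hindsight, $T'$ is
an explicit formula for the common value of the thresholds in iii).

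The strategy of following one sign change with a deterministic bound over the
negative statistics also appears in \citet{soloff2026} and \citet{xiang2026}.
Those papers study different selection rules and a different error rate, the
boundary FDR.

\section{High-dimensional Private Knockoff Inference}\label{sec:high}

For large $p$, Algorithm~3 of \citet{cai2025} splits the rows into two parts,
independently of the data. The first part is used to screen a set
$\mathcal C\subset[p]$ privately. On the second part, knockoffs are generated
for all $p$ features, and knockoff statistics $W_k$, $k\in\mathcal C$, are
computed from the response, the screened columns and their knockoffs. Let $V_k$
be $W_k$ plus independent centered Gaussian noise for $k\in\mathcal C$, and zero
otherwise. The output is $\wh S_1:=S(V)$. Here too we take thresholds over the
observed magnitudes.

Their Algorithm~4 repeats this construction $B$ times, with a level in $(0,1)$
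that may differ from $q$ in \eqref{eq:T}. Following \citet{ren2024}, it
aggregates the resulting vectors $V^{(1)},\dots,V^{(B)}$ into
\[
 e_j:=\frac pB\sum_{b=1}^B
 \frac{\ind\big(V^{(b)}_j\ge T(V^{(b)})\big)}{1+N_T(V^{(b)})}.
\]
Let $\wh k$ be the largest $k\in[p]$ such that at least $k$ of the $e_j$ are at
least $p/(qk)$. The output is $\wh S_2:=\{j:e_j\ge p/(q\wh k)\}$, or the empty
set if there is no such $k$.

\begin{theorem}[\citealp{cai2025}, Theorems 7 and 11]\label{thm:split}
Both $\FDR(\wh S_1)$ and $\FDR(\wh S_2)$ are at most $q$.
\end{theorem}

Section~\ref{pf:split} derives both bounds from Lemma~\ref{lem:flip}.

\section{Discussions}\label{sec:disc}

One deterministic identity yields all three finite-sample FDR theorems of
\citet{cai2025}. Formula \eqref{eq:main} holds for $S(V)$ whenever
$\sigma_jV\eqd V$ for each null $j$, with ties and zeros allowed. It therefore
applies to the non-private knockoff filter, to any independent symmetric noise,
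and to any peeling rule that sees only magnitudes. We have not revisited the
power, minimax and asymptotic robustness results of that paper. It would be
interesting to know whether the dual threshold also shortens the analysis of
approximate knockoffs.

\begin{thebibliography}{99}\small

\bibitem[Barber and Cand\`es(2015)]{barber2015}
R.~F. Barber and E.~J. Cand\`es.
Controlling the false discovery rate via knockoffs.
\emph{Ann. Statist.}, 43(5):2055--2085, 2015.

\bibitem[Barber et~al.(2020)]{barber2020}
R.~F. Barber, E.~J. Cand\`es, and R.~J. Samworth.
Robust inference with knockoffs.
\emph{Ann. Statist.}, 48(3):1409--1431, 2020.

\bibitem[Cai et~al.(2025)]{cai2025}
Z.~Cai, Y.~Fan, and L.~Gao.
Knockoff inference under privacy constraints.
arXiv:2506.09690, 2025.

\bibitem[Cand\`es et~al.(2018)]{candes2018}
E.~Cand\`es, Y.~Fan, L.~Janson, and J.~Lv.
Panning for gold: `model-X' knockoffs for high dimensional controlled variable
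selection.
\emph{J. R. Stat. Soc. B}, 80(3):551--577, 2018.

\bibitem[Deng and Fu(2026)]{deng2026}
M.~Deng and Y.~Fu.
The randomized BH procedure: a generalized framework encompassing conformal and
competition tests.
arXiv:2607.07245, 2026.

\bibitem[Dong et~al.(2022)]{dong2022}
J.~Dong, A.~Roth, and W.~J. Su.
Gaussian differential privacy.
\emph{J. R. Stat. Soc. B}, 84(1):3--37, 2022.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography}, pages 265--284, 2006.

\bibitem[Dwork et~al.(2021)]{dwork2021}
C.~Dwork, W.~J. Su, and L.~Zhang.
Differentially private false discovery rate control.
\emph{J. Privacy and Confidentiality}, 11(2), 2021.

\bibitem[He et~al.(2015)]{he2015}
K.~He, Y.~Fu, et~al.
A theoretical foundation of the target-decoy search strategy for false discovery
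rate control in proteomics.
arXiv:1501.00537, 2015.

\bibitem[Hemerik(2026)]{hemerik2026}
J.~Hemerik.
Multiple testing.
arXiv:2606.26781, 2026.

\bibitem[Pournaderi and Xiang(2021)]{pournaderi2021}
M.~Pournaderi and Y.~Xiang.
Differentially private variable selection via the knockoff filter.
arXiv:2109.05402, 2021.

\bibitem[Ren and Barber(2024)]{ren2024}
Z.~Ren and R.~F. Barber.
Derandomised knockoffs: leveraging e-values for false discovery rate control.
\emph{J. R. Stat. Soc. B}, 86(1):122--154, 2024.

\bibitem[Soloff(2026)]{soloff2026}
J.~A. Soloff.
A local knockoff filter for controlling the boundary false discovery rate.
arXiv:2612.00666, 2026.

\bibitem[Wang and Ramdas(2022)]{wang2022}
R.~Wang and A.~Ramdas.
False discovery rate control with e-values.
\emph{J. R. Stat. Soc. B}, 84(3):822--852, 2022.

\bibitem[Xia and Cai(2023)]{xia2023}
X.~Xia and Z.~Cai.
Adaptive false discovery rate control with privacy guarantee.
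arXiv:2305.19482, 2023.

\bibitem[Xiang and Weinstein(2026)]{xiang2026}
D.~Xiang and A.~Weinstein.
Controlling the bFDR in a two-groups model with an unknown symmetric null.
arXiv:2612.00481, 2026.

\bibitem[Zhang(2026)]{zhang2026}
X.~Zhang.
Mirror and knockoff+ thresholds under dependence.
arXiv:2607.17084, 2026.

\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}
{\Large\bf Supplement to ``A Short Proof of Exact FDR Control for Private
Knockoff Inference''}
\end{center}

\noindent Section~\ref{sec:pfthm} proves the three theorems, and
Section~\ref{sec:pflem} proves Lemma~\ref{lem:flip}.

\section{Proof of Theorems}\label{sec:pfthm}

\subsection{Proof of Theorem \ref{thm:dp}}\label{pf:dp}

We follow \citet{cai2025}. Fix a round $r$, the outputs of the earlier rounds,
and a remaining index $k$. Given the other Laplace variables of this round, $k$
is chosen when $Z_{k,r}$ exceeds a cutoff that moves by at most $2\Delta_n$
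between neighbors. Such a shift changes a tail probability of
$\Lap(2\Delta_n/\varepsilon)$ by a factor of at most $e^\varepsilon$, so the
same is true of the probability that $i_r=k$. A test based on $i_r$ with type I
error $\alpha$ therefore has type II error at least
$\max\{1-e^\varepsilon\alpha,\ e^{-\varepsilon}(1-\alpha)\}$.

The graph of this bound is the broken line through $(0,1)$, $(a,a)$ and $(1,0)$,
where $a=1/(1+e^\varepsilon)=\Phi(-\nu/2)$. These three points lie on the graph
of the convex function $G_\nu$, so the bound is at least $G_\nu$, and releasing
$i_r$ is $\nu$-GDP. Given $i_r$, releasing $V_{i_r}$ is $\nu$-GDP as well. The
$2m$ releases compose to $\mu$-GDP, and $\wt S$ is a function of them. \qed

\subsection{Proof of Theorem \ref{thm:fdr}}\label{pf:fdr}

We first show that reversing one null sign preserves the law of $V$, and then
apply Lemma~\ref{lem:flip} to each term of the FDP.

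\medskip\noindent\textit{Step 1.}
Fix $j\in\Hn$. Swapping $X_j$ with $\wt X_j$ preserves the law of $(X,\wt X)$.
It also preserves the conditional law of $Y$ given $(X,\wt X)$, which depends
only on $X_{\mathcal S_0}$. The rows being independent, the swap preserves the
law of the augmented data. Hence $\sigma_jW\eqd W$, as observed by
\citet{candes2018}.

The indices $i_1,\dots,i_m$ are functions of $(|W_1|,\dots,|W_p|)$ and
$Z=(Z_{k,r})$. Given $(W,Z)$, the coordinates in $D:=\{i_1,\dots,i_m\}$ receive
independent $N(0,\Delta_n^2/\nu^2)$ errors. Without changing the law of $V$, we
may therefore write
\[
 V_k=\ind(k\in D)\,(W_k+\xi_k),\qquad k\in[p],
\]
where $\xi\sim N(0,(\Delta_n/\nu)^2I_p)$ is independent of $(W,Z)$. Replacing
the independent triple $(W,\xi,Z)$ by $(\sigma_jW,\sigma_j\xi,Z)$ preserves its
law, leaves $D$ unchanged, and turns $V$ into $\sigma_jV$. Thus
\begin{equation}\label{eq:sym}
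 \sigma_jV\eqd V\qquad\text{for every }j\in\Hn.
\end{equation}

\noindent\textit{Step 2.}
Put $g_j(v):=\ind(v_j\le -T'(v))/(1+P_{T'}(v))$. By Lemma~\ref{lem:flip} and
then \eqref{eq:sym},
\[
 \FDR(\wt S)=\sum_{j\in\Hn}\E\left[\frac{\ind(V_j\ge T(V))}{1\vee P_T(V)}\right]
 =\sum_{j\in\Hn}\E[g_j(\sigma_jV)]
 =\E\bigg[\sum_{j\in\Hn}g_j(V)\bigg].
\]
This is the equality in \eqref{eq:main}. The last sum is at most
$N_{T'}(V)/(1+P_{T'}(V))$, which is at most $q$ by \eqref{eq:dual} when
$T'(V)<\infty$, and is zero when $T'(V)=\infty$. \qed

\subsection{Proof of Theorem \ref{thm:split}}\label{pf:split}

Given the split and $\mathcal C$, the augmented rows of the second part are
still independent copies of $(X,\wt X,Y)$. For a null $j\in\mathcal C$, swapping
column $j$ with its knockoff and negating the $j$th noise variable preserves the
conditional law, as in Step~1 above, and turns $V$ into $\sigma_jV$. For
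$j\notin\mathcal C$ we have $\sigma_jV=V$. So \eqref{eq:sym} holds, and Step~2
gives $\FDR(\wh S_1)\le q$.

For each $V=V^{(b)}$, take $T'$ at the same level as $T$. The second identity of
Lemma~\ref{lem:flip} and \eqref{eq:sym} give
\[
 \sum_{j\in\Hn}\E\left[\frac{\ind(V_j\ge T(V))}{1+N_T(V)}\right]
 =\E\left[\frac{\sum_{j\in\Hn}\ind(V_j\le -T'(V))}{1\vee N_{T'}(V)}\right]\le1 .
\]
Hence $\sum_{j\in\Hn}\E[e_j]\le p$. We finish as in \citet{wang2022}. If
$j\in\wh S_2$, then $1/|\wh S_2|\le1/\wh k\le qe_j/p$. Summing over the null
features and taking expectations yields $\FDR(\wh S_2)\le q$. \qed

\section{Proof of the Lemma}\label{sec:pflem}

\subsection{Proof of Lemma \ref{lem:flip}}\label{pf:flip}

We have $\mathcal A(u)=\mathcal A(v)$, and for $0<t\le v_j$,
\begin{equation}\label{eq:counts}
 P_t(v)=1+P_t(u),\qquad 1+N_t(v)=N_t(u).
\end{equation}
So for $t\in\mathcal A(v)$ with $t\le v_j$, the inequality defining $T(v)$ is
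the same as the inequality defining $T'(u)$. If no such $t$ satisfies it, both
thresholds exceed $v_j=-u_j$. Otherwise both thresholds equal the smallest such
$t$ that satisfies it, and \eqref{eq:counts} gives the two identities. \qed

\end{document}
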